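\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\gl}{\mathfrak{gl}}

\title{Quantum skew Howe duality and Young diagrams\\ of zero-one matrices as $q\to1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times k$ matrix of zeros and ones is a basis vector of $\bigwedge(\C^n\otimes\C^k)$. Its squared projections onto the irreducible $U_q(\gl_n)\otimes U_q(\gl_k)$ components define a random Young diagram. We prove a $q$-analogue of Greene's theorem for this diagram, in terms of a stochastic vertex model. We then let $n$ and $k$ grow proportionally. If the matrices converge in the cut norm and $n(1-q^2)\to\gamma<\infty$, the diagram has a limit shape, which is given by a nonlinear boundary value problem for $\gamma>0$ and by a Dyson equation for $\gamma=0$. For $q^2=e^{-\gamma/n}$ we prove a central limit theorem for polynomial linear statistics. If $q\to1$ more slowly, and the entries are independent with a Lipschitz profile of probabilities in $(0,1)$, the limit shape solves a variational problem with an explicit surface tension.
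\end{abstract}

\section*{Introduction and main results}

Skew Howe duality \cite{Howe} splits the exterior algebra of $n\times k$ matrices without multiplicities,
\begin{equation}\label{howe}
\F=\bigwedge(\C^n\otimes\C^k)\cong\bigoplus_{\lambda}V_n(\lambda)\otimes V_k(\lambda'),
\end{equation}
where $\lambda$ runs over the diagrams with at most $n$ rows and $k$ columns. Taking characters gives the probability measure
\begin{equation}\label{schur}
\frac{s_\lambda(x_1,\dots,x_n)\,s_{\lambda'}(y_1,\dots,y_k)}{\prod_{i,j}(1+x_iy_j)},
\end{equation}
see \cite{GTW,NPS}. Nazarov, Nikitin and Sarafannikov \cite{NNS} identified its principal specializations with $q$-Krawtchouk ensembles. They obtained the limit shape, the sine kernel and a central limit theorem when $1-q$ is of order $1/n$. Limit shapes and local limits for piecewise smooth specializations were found in \cite{BNNS}.

The standard basis of $\F$ is indexed by zero-one matrices. In this basis \eqref{schur} describes a matrix with independent entries whose odds $x_iy_j$ form an array of rank one, and the determinantal structure comes from this restriction. We remove it, allowing in particular a single deterministic matrix. At the same time we move the parameter $q$ from the specialization to the group.

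Let $\psi^*_{ij},\psi_{ij}$ be the fermionic creation and annihilation operators on $\F$, and put $N_{ij}=\psi^*_{ij}\psi_{ij}$. For $0<q\le1$ the operators
\begin{equation}\label{action}
\begin{aligned}
F_i&=\sum_j\psi^*_{i+1,j}\psi_{ij}\,q^{\frac12\sum_l\operatorname{sgn}(l-j)(N_{il}-N_{i+1,l})},\\
F'_j&=\sum_i\psi^*_{i,j+1}\psi_{ij}\,q^{\frac12\sum_l\operatorname{sgn}(i-l)(N_{lj}-N_{l,j+1})},
\end{aligned}
\end{equation}
their adjoints, and the row and column sums of $N_{ij}$ define commuting actions of $U_q(\gl_n)$ and $U_q(\gl_k)$. The decomposition \eqref{howe} holds for these actions and is orthogonal. This is the quantum skew Howe duality \cite{LZZ,CKM}. Denote the projections by $\Pi_\lambda$, and the unit basis vector with occupation numbers $M=(M_{ij})$ by $e_M$. The \emph{diagram of the matrix $M$} is the random diagram with the distribution
\begin{equation}\label{measure}
\mu_q(\lambda\,|\,M)=\|\Pi_\lambda e_M\|^2 .
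\end{equation}

Averaging \eqref{measure} over independent entries with odds $x_iy_j$ gives \eqref{schur} for every $q$, since the characters do not depend on $q$. For an individual matrix $q$ matters. At $q=1$ the measure is invariant under permutations of rows and of columns. As $q\to0$ it concentrates on the shape of $M$ under the dual RSK correspondence, by the theory of crystal bases \cite{DJM,Kas}. The analogous interpolation for Schur--Weyl duality appears in \cite{Berg}.

Throughout the paper we write
\[
t=q^2,\qquad b_i=k-\lambda_i+i-1\quad(1\le i\le n).
\]
The $b_i$ are the reflections of the usual coordinates $\lambda_i+n-i$ in the segment $[0,n+k-1]$.

Greene's theorem \cite{Greene} computes the RSK shape by optimizing over families of paths in the matrix. Our first result replaces the optimal paths by random ones. Number the rows from bottom to top and the columns from left to right. Particles enter from the left in a set of rows $I$, one in each. They move to the right along the rows and upwards along the columns. Suppose that $\alpha\in\{0,1\}$ particles arrive at the site $(i,j)$ from the left and $m\ge0$ from below.
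\begin{itemize}
\item If $\alpha=1$ and $M_{ij}=0$, the horizontal particle turns up with probability $1-t^{m+1}$.
\item If $\alpha=0$ and $M_{ij}=1$, one vertical particle turns right with probability $1-t^m$.
\end{itemize}
All other particles go straight, and the choices at different sites are independent. Let $P_M(I)$ be the probability that no particle leaves through the top side.

\begin{Th}[Quantum Greene formula]\label{th1}
For every zero-one matrix $M$, every $0<q\le1$ and $0\le r\le n$,
\begin{equation}\label{greene}
\sum_\lambda\mu_q(\lambda\,|\,M)\,e_r(t^{b_1},\dots,t^{b_n})=\sum_{|I|=r}t^{\sum_{i\in I}(i-1)}P_M(I),
\end{equation}
where $e_r$ is the elementary symmetric polynomial.
\end{Th}

For the asymptotic results let $n\to\infty$ and $k/n\to c\in(0,\infty)$. The entries of $M$ are independent, with $\mathbb P(M_{ij}=1)=p_{ij}\in[0,1]$, and $\lambda$ is sampled from \eqref{measure}. A deterministic matrix is the case $p_{ij}\in\{0,1\}$. Divide $Q=[0,c]\times[0,1]$ into $n$ rows and $k$ columns of equal cells, and let $p_n$ be the function equal to $p_{ij}$ on the cell $(i,j)$. We say that $p_n$ converges to a Borel function $p:Q\to[0,1]$ in the \emph{cut norm} if
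\[
\sup_{A\subset[0,c],\;B\subset[0,1]}\Big|\int_{A\times B}(p_n-p)\Big|\to0 .
\]

\begin{Th}[Limit shape]\label{th2}
Let $p_n\to p$ in the cut norm and $n(1-t)\to\gamma\in[0,\infty)$. Then $\frac1n\sum_i\delta_{b_i/n}$ converges weakly in probability to a deterministic measure $\rho(s)\,ds$ on $[0,c+1]$, which is characterized as follows.

If $\gamma>0$ and $|w|<1$, the boundary value problem in $Q$
\begin{equation}\label{bvp}
\begin{gathered}
\mp\partial_xu_\pm=\gamma(1-p)\frac{(v_\pm-u_\pm)(1-u_\pm v_\mp)}{1-v_+v_-},\\
\mp\partial_yv_\pm=\gamma p\,\frac{(u_\pm-v_\pm)(1-v_\pm u_\mp)}{1-u_+u_-},\\
u_-(0,y)=w,\quad u_+(c,y)=0,\quad v_-(x,0)=0,\quad v_+(x,1)=1,
\end{gathered}
\end{equation}
understood in integral form, has a unique solution with $|u_-|,|v_-|\le|w|$ and $|u_+|,|v_+|\le1$, and
\begin{equation}\label{density}
\exp\Big(-\gamma\int\frac{we^{-\gamma s}\rho(s)\,ds}{1-w+we^{-\gamma s}}\Big)
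=e^{-\gamma}+\gamma(1-w)\int_0^1\frac{e^{-\gamma y}\,dy}{1-wu_+(0,y)} .
\end{equation}
If $\gamma=0$, then $\exp\big(-\int\frac{\rho(s)ds}{\xi-s}\big)=1-\int_0^1g(y)\,dy$, where $g$ is the unique power series in $1/\xi$ of the form $1/\xi+O(\xi^{-2})$ with
\begin{equation}\label{dyson}
\frac1{g(y)}=\xi-\int_0^c\frac{(1-p(x,y))\,dx}{1-\int_0^1p(x,y')g(y')\,dy'} .
\end{equation}
\end{Th}

The boundaries of the rotated and scaled diagrams are $1$-Lipschitz, so they converge uniformly. Equation \eqref{dyson} is the Dyson equation for a Wishart matrix with a variance profile \cite{HLN}, except that the profile is $p$ in one place and $1-p$ in the other.

\begin{Th}[Central limit theorem]\label{th3}
Let $t=e^{-\gamma/n}$ with a fixed $\gamma\ge0$, and let $p_n$ and $p_n^2$ converge in the cut norm. Let $f(s)$ range over the real polynomials in $e^{-\gamma s}$, or in $s$ if $\gamma=0$. Then the variables
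\[
\sum_{i=1}^nf(b_i/n)-\E\sum_{i=1}^nf(b_i/n)
\]
converge jointly in distribution to centered, possibly degenerate, Gaussian variables. Their covariance depends only on $\gamma$ and the limits of $p_n$ and $p_n^2$.
\end{Th}

For deterministic matrices $p_n^2=p_n$, so only one convergence is assumed.

When $q\to1$ more slowly, the limit shape is described by an optimization over paths, as in Greene's theorem. For $(\alpha,m)\in\D=[0,1]\times[0,\infty)$ put
\begin{equation}\label{phi}
\begin{aligned}
\Phi^0_p(\alpha,m)&=\alpha-\Big(\sqrt{(1-p)\alpha(1+m)}-\sqrt{p(1-\alpha)m}\Big)^2,\\
\Phi_p(\alpha,m)&=\max_{0\le m_0\le m}\Phi_p^0(\alpha,m_0).
\end{aligned}
\end{equation}
Let $\mathcal H_r$ be the set of functions $h$ on $Q$ with $h(x,0)=0$ and $h(x,1)=r$ that are nonincreasing in $x$, and nondecreasing and $1$-Lipschitz in $y$. Their partial derivatives exist almost everywhere.

\begin{Th}[Variational principle]\label{th4}
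Let $p:Q\to(0,1)$ be Lipschitz and $p_{ij}=p(cj/k,i/n)+O(1/n)$ uniformly. If $t\to1$ and $n(1-t)\to\infty$, then for every $r\in[0,1]$, in probability,
\begin{equation}\label{var}
\frac{\lambda_1+\dots+\lambda_{\lfloor rn\rfloor}}{n^2}\longrightarrow
\mathcal A(r)=\sup_{h\in\mathcal H_r}\int_Q\Phi_{p(x,y)}(\partial_yh,-\partial_xh)\,dx\,dy .
\end{equation}
\end{Th}

For such profiles, Theorems \ref{th2} and \ref{th4} cover all rates at which $q$ can increase to one.

\begin{cor}\label{cor}
Let $p_{ij}$ be as in Theorem \ref{th4}. If $t\to1$ and $n(1-t)\to\gamma\in[0,\infty]$, the diagram has a limit shape, and this shape is continuous in $\gamma\in[0,\infty]$. In particular, the shape given by \eqref{bvp} tends to the one given by \eqref{dyson} as $\gamma\to0$, and to the one given by \eqref{var} as $\gamma\to\infty$.
\end{cor}

For odds of rank one all these shapes coincide with the limit shape of \eqref{schur}, computed in \cite{NNS,BNNS}. We do not know of earlier limit theorems for \eqref{measure} with $0<q<1$ and a general matrix.

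Several ingredients of the proofs are known. Theorem \ref{th1} combines the central elements of Drinfeld and Reshetikhin \cite{Dr} with the $q$-oscillator form of the $R$-matrix due to Bazhanov and Sergeev \cite{BS}. Averaged over $M$, our particle system is a higher spin vertex model \cite{CP} with an arbitrary parameter at each site. For solvable parameters, identities between such models and Schur measures were found by Borodin \cite{Bor}.

The use of Perelomov--Popov operators \cite{PP} for limit shapes follows \cite{Biane,BG15}, and we count closed walks as in \cite{AZ}. Kuan \cite{Kuan} studied Gaussian fluctuations of a quantum Casimir element along a quantum random walk. The system \eqref{bvp} resembles the Riccati form of the Eilenberger transport equations \cite{SM}. At $w=0$ it is a telegraph system, as in the weakly asymmetric six-vertex model \cite{BG19}. For the RSK shape of a locally uniform random permutation, Sj\"ostrand \cite{Sj} proved a variational principle with an implicitly defined surface tension.

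Section \ref{s1} proves Theorem \ref{th1}. In Section \ref{s2} we expand the Casimir elements over closed walks and prove Theorem \ref{th2}. The same expansion gives Theorem \ref{th3} in Section \ref{s3}. Section \ref{s4} derives Theorem \ref{th4} and the corollary from Theorem \ref{th1}. The conclusion lists what remains open.

\section{Quantum Greene formula}\label{s1}

For $q=1$ both sides of \eqref{greene} equal $\binom nr$, so let $q<1$. The operators $F_i$ and $E_i=F_i^*$ describe $\F$ as $\Lambda^{\otimes k}$, with one factor $\Lambda=\bigwedge\C^n$ for each column. The coproduct is
\[
\Delta(X_i)=X_i\otimes K_i^{1/2}+K_i^{-1/2}\otimes X_i\qquad(X=E,F),
\]
where $K_i$ acts on a vector of weight $\nu$ by $q^{\nu_i-\nu_{i+1}}$.

We use the following standard properties of the universal $R$-matrix and the quantum trace \cite{Dr,GZB,KS}. All modules are finite-dimensional and unitary, with integer weights.
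\begin{itemize}
\item[(R1)] There are operators $R_{U,W}$ on $U\otimes W$, natural in both modules, with $R\Delta=\Delta^{\rm op}R$ and $R_{U,W\otimes W'}=R_{U,W'}R_{U,W}$.
\item[(R2)] For vectors $u,u'$ of weights $\nu,\nu'$, the vector $R(u\otimes u')$ equals $q^{-(\nu,\nu')}u\otimes u'$ plus terms in which lowering operators act on $u$ and raising operators act on $u'$.
\item[(R3)] The operator $R^*R$ is the double braiding. On the submodule $V_n(\lambda+e_i)$ of $\C^n\otimes V_n(\lambda)$ it equals $t^{-\lambda_i+i-1}$.
\item[(R4)] Let $D$ act on the weight $\nu$ by $t^{\sum(i-1)\nu_i}$. The partial trace $A\mapsto\operatorname{tr}_U((D\otimes1)A)$ takes module endomorphisms of $U\otimes W$ to those of $W$. It takes the projection of $\C^n\otimes V_n(\lambda)$ onto $V_n(\lambda+e_i)$ to $q^{n-1}$ times the ratio of the quantum dimensions, that is, to
\[
d_i=\prod_{l\ne i}\frac{t^{b_i}-t^{b_l+1}}{t^{b_i}-t^{b_l}} .
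\]
\end{itemize}

We first compute $R$ on $\Lambda\otimes\Lambda$. Denote the fermions of the first, auxiliary, factor by $\varphi_i$ and those of the second by $\psi_i$, all anticommuting. A row holds zero, one or two fermions. In the second case its state lies in $\C^2$, with basis $\varphi,\psi$. On $\ell^2(\mathbb Z_{\ge0})$ let
\[
\mathbf k|m\rangle=q^m|m\rangle,\qquad\mathbf a^*|m\rangle=\sqrt{1-t^{m+1}}\,|m+1\rangle .
\]
These operators satisfy
\begin{equation}\label{osc}
\mathbf{ak}=q\mathbf{ka},\quad\mathbf{ka}^*=q\mathbf a^*\mathbf k,\quad
\mathbf a^*\mathbf a+\mathbf k^2=1,\quad\mathbf{aa}^*+q^2\mathbf k^2=1 .
\end{equation}
Let $\mathcal L_i$ be the identity if the row $i$ is empty or full. If it holds one fermion, let $\mathcal L_i$ act on $\C^2\otimes\ell^2$ by the unitary matrix
\[
G=\begin{pmatrix}q\mathbf k&-\mathbf a\\ \mathbf a^*&\mathbf k\end{pmatrix}.
\]

\begin{lem}\label{lemR}
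On $\Lambda^r\otimes\Lambda$ we have $\langle0|\mathcal L_n\cdots\mathcal L_1|0\rangle=q^rR$.
\end{lem}

\begin{proof}
The operator $\Delta(F_i)$ moves a fermion from the row $i$ to the row $i+1$. In terms of the numbers of fermions in these two rows, it acts as follows.
\begin{itemize}
\item From $(1,0)$ to $(0,1)$ it is the identity of $\C^2$, and from $(2,1)$ to $(1,2)$ it is minus the identity.
\item From $(2,0)$ to $(1,1)$ it creates the vector $\sigma_q=q^{-1/2}\varphi\otimes\psi-q^{1/2}\psi\otimes\varphi$.
\item From $(1,1)$ to $(0,2)$ it is the scalar product with $\sigma_q$.
\end{itemize}
For $\Delta^{\rm op}(F_i)$ one replaces $\sigma_q$ by $\sigma_{1/q}$.

The coefficient of $a\otimes a'$ in $q^{1/2}\mathcal L_{i+1}\mathcal L_i\sigma_q$ is $G_{a'\psi}G_{a\varphi}-qG_{a'\varphi}G_{a\psi}$. By \eqref{osc} it equals $0,q,-1,0$ for $aa'=\varphi\varphi,\varphi\psi,\psi\varphi,\psi\psi$. Thus $\mathcal L_{i+1}\mathcal L_i$ takes $\sigma_q\otimes|m\rangle$ to $\sigma_{1/q}\otimes|m\rangle$. Being unitary, it conjugates $\Delta(F_i)$ into $\Delta^{\rm op}(F_i)$, and hence $\Delta(E_i)$ into $\Delta^{\rm op}(E_i)$. The other factors $\mathcal L_l$ commute with these operators.

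So both sides of the asserted identity intertwine $\Delta$ and $\Delta^{\rm op}$ on each $\Lambda^r\otimes\Lambda^{r'}$. This module is generated by the product of a lowest and a highest weight vector. That product is $e_I\otimes e_J$, where $I$ consists of the top $r$ rows and $J$ of the bottom $r'$ rows. In this vector no row in the state $\psi$ lies above a row in the state $\varphi$, so the oscillator, once excited, cannot return to $|0\rangle$. The left side therefore multiplies the vector by $q^{|I\setminus J|}$. By (R2) so does the right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Attach an oscillator in the state $|0\rangle$ to each column. Apply the operators $\mathcal L$ to $e_I\otimes e_M\in\Lambda^r\otimes\F$, column by column from the left. By Lemma \ref{lemR} and (R1), the component in which all oscillators end in $|0\rangle$ is $q^{rk}R_{\Lambda^r,\F}(e_I\otimes e_M)$.

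Regard the auxiliary fermions as horizontal particles and the oscillator quanta as vertical ones. The squared matrix elements of $G$ are the transition probabilities of our particle system. The entry $M_{ij}$ changes exactly when a particle turns at $(i,j)$, so different particle configurations give orthogonal vectors. Hence
\[
P_M(I)=t^{rk}\|R(e_I\otimes e_M)\|^2 ,
\]
and the right side of \eqref{greene} is $\langle e_M,Ce_M\rangle$ with $C=t^{rk}\operatorname{tr}_{\Lambda^r}(DR^*R)$. By naturality and (R4), $C$ is a scalar on each copy of $V_n(\lambda)$. Evaluating it on a highest weight vector by (R2), we find that this scalar is
\[
\sum_{|I|=r}t^{\sum_{i\in I}(i-1+k-\lambda_i)}=e_r(t^{b_1},\dots,t^{b_n}).\qedhere
\]
\end{proof}

\section{Closed walks and limit density}\label{s2}

In this section we prove Theorem \ref{th2}. Take $r=1$ in the preceding construction. The particle leaves either on the right, which gives the operator $q^kR$, or through the top, which gives an operator $T:\C^n\otimes\F\to\C^k\otimes\F$. By unitarity, $t^kR^*R+T^*T=1$.

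The entry $T_{ji}$ is a sum over up-right paths from the left end of the row $i$ to the top of the column $j$. A path contributes the product of the following operators at its sites, with later factors on the left:
\begin{equation}\label{weights}
\begin{array}{cccc}
\text{straight right}&\text{straight up}&\text{turn up}&\text{turn right}\\
q^{1-N}&q^{N}&\sqrt{1-t}\,\psi^*&-\sqrt{1-t}\,\psi .
\end{array}
\end{equation}
Put $[b]=(1-t^b)/(1-t)$ and
\[
X=\frac{T^*T}{n(1-t)},\qquad Y_m=\sum_{i=1}^nt^{i-1}(X^m)_{ii}.
\]
By (R3) and (R4), $Y_m$ acts on the component $\lambda$ of $\F$ as $\sum_id_i([b_i]/n)^m$. Expansion in partial fractions then gives
\begin{equation}\label{PP}
\prod_{i=1}^n\frac{\xi-[b_i+1]/n}{\xi-[b_i]/n}=1-\frac1n\sum_{m\ge0}\frac{Y_m-n(1-t)Y_{m+1}}{\xi^{m+1}} .
\end{equation}
Every path has a turn, so $X$ is also defined at $t=1$. There $X_{i'i}=\frac1n\sum_j\psi_{i'j}\psi^*_{ij}$, and \eqref{PP} is the classical formula of \cite{PP}.

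The joint moments of the $Y_m$, as functions of $\lambda$, are computed in the product state $\langle A\rangle=\E\langle e_M,Ae_M\rangle$.

\begin{lem}\label{lemcum}
Under the assumptions of Theorem \ref{th2}, the means $\langle Y_m\rangle/n$ converge, the covariances of the $Y_m$ are bounded, and their joint cumulants of order at least three are $O(1/n)$. If $p_n^2$ also converges in the cut norm, the covariances converge.
\end{lem}

\begin{proof}
Write each straight factor in \eqref{weights} as its mean times $1+\theta(N_{ij}-p_{ij})$. Here $n\theta\to\gamma/2$ for horizontal steps and $n\theta\to-\gamma/2$ for vertical ones, uniformly in the site. Expand the products, and call a step \emph{marked} if the term with $\theta$ is chosen.

A term of $Y_m$ is now a cyclic sequence of $2m$ marked paths, traversed alternately forward and backward. We regard it as a closed walk $\omega$ in the complete bipartite graph whose vertices are the \emph{lines} (rows and columns) and whose edges are the sites. A turn traverses its edge once, and a mark traverses its edge there and back. Thus
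\[
Y_m=\sum_\omega c_\omega O_\omega,\qquad|c_\omega|\le(C/n)^{\ell(\omega)/2},
\]
where $\ell(\omega)$ is the length of the walk and $O_\omega$ is an even operator of norm at most one, supported on its edges.

Define the cumulants of the operators $O_\omega$ by the usual sum over set partitions, keeping the order of factors within each block. They are bounded, and a cumulant of $r$ variables $Y_m$ expands in them by multilinearity. The term of $(\omega_1,\dots,\omega_r)$ vanishes if some edge is traversed only once in total. It also vanishes if the walks split into two groups without a common edge, since then all moments factorize.

For a remaining term, let $\ell$ be the total length, and let the union of the walks have $v$ vertices and $e$ edges. We claim that
\begin{equation}\label{count}
v\le\ell/2+\delta_r,\qquad\delta_1=1,\quad\delta_2=0,\quad\delta_r=-1\ \ (r\ge3).
\end{equation}
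If the union is a tree, each walk traverses each of its edges at least twice. The walks are connected through common edges, so $\ell\ge2e+2(r-1)$ and $v\le\ell/2+2-r$. If the union is not a tree, then $v\le e\le\ell/2$. Equality means that there is exactly one cycle and every edge is traversed exactly twice. For $r\ge2$ each walk then traverses some edge once, and therefore goes around the whole cycle. This forces $r=2$. As $\ell$ is even, \eqref{count} follows.

A marked path is determined by the lines along which it runs and the lines that it crosses at marks. Let $J$ be the total number of paths. For $n>C$, the terms with $v$ lines contribute in absolute value at most
\begin{equation}\label{dom}
C_r\binom{n+k}{v}3^{Jv}(C/n)^{v-\delta_r}\le n^{\delta_r}\frac{C_1^{v+1}}{v!}.
\end{equation}
Summing over $v$ proves the bounds.

By \eqref{dom}, to prove convergence it suffices to fix a combinatorial type with equality in \eqref{count}, including the relative order of the rows and of the columns. The normalized sum over the positions of the lines is then, up to $o(1)$, an integral of three factors.
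\begin{itemize}
\item The first is the indicator of the order, times $e^{-\gamma y}$ for each starting row, times a constant.
\item The second is the product of the means of the straight factors,
\begin{equation}\label{damp}
\exp\Big(-\frac\gamma2\int_{\rm horizontal}(1-p_n)\,dx-\frac\gamma2\int_{\rm vertical}p_n\,dy\Big),
\end{equation}
where the integrals are taken along the paths.
\item The third is a linear combination of products, over distinct edges, of polynomials in $p_n$ of degree at most $r$.
\end{itemize}
Convergence in the cut norm implies that $\int_{x_1}^{x_2}(p_n-p)(x,y)\,dx\to0$ in $L^1(dy)$, and likewise for vertical segments. So we may replace $p_n$ by $p$ in \eqref{damp}. The first two factors then form a fixed bounded function, which we approximate in $L^1$ by sums of products of functions of single coordinates. Against such a product the third factor converges: replace its polynomials by their limits one edge at a time, each replacement being controlled by the cut norm.
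\end{proof}

Taking the logarithm of \eqref{PP}, we see that
\begin{equation}\label{Pm}
Z_m=\sum_{i=1}^n\Big(\big([b_i+1]/n\big)^m-\big([b_i]/n\big)^m\Big)
\end{equation}
is a fixed polynomial in $Y_0/n,\dots,Y_m/n$ and $n(1-t)$. By Lemma \ref{lemcum} it converges in probability to a constant. Let $\phi(s)=(1-e^{-\gamma s})/\gamma$, or $\phi(s)=s$ if $\gamma=0$. Then $Z_m=\frac1n\sum_i(\phi^m)'(b_i/n)+o(1)$. The functions $(\phi^m)'$ span a dense subspace of the continuous functions on any compact interval, so the measures in Theorem \ref{th2} converge. The limit has a density $\rho\le1$, because the $b_i$ are distinct integers. It remains to identify $\rho$.

\begin{lem}\label{lembvp}
For $\gamma>0$ and $|w|<1$, the problem \eqref{bvp} has a unique solution with the bounds stated in Theorem \ref{th2}. It is holomorphic in $w$. Its Taylor series is the only formal solution with bounded coefficients for which $u_-=v_-=0$ at $w=0$.
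\end{lem}

\begin{proof}
Choose $r_->|w|$ and $r_+>1$ with $r_+r_-<1$. Let $\mathcal B$ be the set of pairs of Borel functions on $Q$ with $\sup|v_\pm|<r_\pm$. Given such a pair, solve the two ordinary differential equations for $u_\pm$, starting from their boundary values. On the circle $|u_\pm|=r_\pm$ the radial component of the vector field is a nonnegative multiple of
\[
-\operatorname{Re}\frac{(1-a)(1-a')}{1-aa'},\qquad a=v_\pm/u_\pm,\quad a'=u_\pm v_\mp .
\]
This expression is negative, since $|a|,|a'|<1$ and the reciprocal of the fraction is $\frac12\big(\frac{1+a}{1-a}+\frac{1+a'}{1-a'}\big)$. The vector fields are uniformly Lipschitz. Hence the distance from $u_\pm$ to the circle decreases at most exponentially, and it is bounded below uniformly over $\mathcal B$. The same holds for the equations that determine $v_\pm$ from $u_\pm$.

The composition is a holomorphic map of $\mathcal B$ into a subset at positive distance from the complement of $\mathcal B$. By the Earle--Hamilton theorem \cite{EH}, such a map of a bounded domain in a Banach space has a unique fixed point, to which its iterates converge. The iterates are bounded and holomorphic in $w$, so the fixed point is holomorphic. Letting $r_-\downarrow|w|$ and $r_+\downarrow1$ gives the bounds.

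Now consider a formal solution whose coefficients below the order $m$ are known. The coefficients of order $m$ of $u_-,v_-$ solve a linear system with data on the left and bottom sides. Once they are known, those of $u_+,v_+$ solve a linear system with data on the right and top sides. Both systems are of Volterra type, so their solutions are unique.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th2}]
By \eqref{count}, the limit of $\langle Y_m\rangle/n$ is a sum over walks that traverse each edge of a tree exactly twice. Marks do not contribute, since $N_{ij}-p_{ij}$ is centered. Each line other than the starting row is entered once from its parent line, and the walk returns to the parent at the same site. We call this an \emph{excursion}. Removing the leaves one at a time, we see that an excursion from a row gives $\langle\psi\psi^*\rangle=1-p_{ij}$ and an excursion from a column gives $\langle\psi^*\psi\rangle=p_{ij}$, with no fermionic signs.

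Let $\gamma>0$, and consider the generating series of $(T^*T)^m$ in the variable $w$. In the limit, a walk moves along horizontal and vertical lines of $Q$, either forward (right or up) or backward. Turns preserve this sense. The walk is reflected at the top side with weight $1$ and at the left side with weight $w$. It does not reach the other two sides, and it is damped by \eqref{damp} with $p$ in place of $p_n$.

Let $u_+(x,y)$ be the total weight of the walks that leave $(x,y)$ forward along the horizontal line and stop when they first come back to this point along it. The weight includes all excursions, integrated over the positions of the new lines. Define $u_-$ in the same way with a backward start, and $v_\pm$ with the vertical line. These are formal series in $w$. A given coefficient involves a bounded number of monotone paths, so it converges absolutely, as in \eqref{dom}. A backward walk can become forward only at the left side, so $u_-$ and $v_-$ vanish at $w=0$.

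Decompose an excursion from a horizontal line at its passages through the point of entry. By \eqref{weights}, its two turns have opposite signs if the sense on return is the same as on entry, and equal signs otherwise. Put $\kappa=\gamma(1-p)/(1-v_+v_-)$. Per unit length, the excursions have the following total weights:
\[
\begin{array}{ccc}
\text{forward to backward}&\text{backward to forward}&\text{sense preserved}\\
\kappa v_+&\kappa v_-&-\kappa v_+v_- .
\end{array}
\]
Together with \eqref{damp}, a passage over $[x',x]$ and back, with no reversal inside this interval, has weight
\[
\mathcal E(x',x)=\exp\Big(-\int_{x'}^x\kappa\,(1+v_+v_-)\Big).
\]
Consider the rightmost point $x'$ at which a walk counted by $u_-(x,y)$ reverses on its own line. Either this is its only reversal, or it separates two walks counted by $u_-(x',y)$. Therefore
\[
u_-(x,y)=w\,\mathcal E(0,x)+\int_0^x\mathcal E(x',x)\,\big(\kappa v_-+\kappa v_+u_-^2\big)(x',y)\,dx' .
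\]
This is the equation for $u_-$ in \eqref{bvp}, because $v_--(1+v_+v_-)u_-+v_+u_-^2=(v_--u_-)(1-u_-v_+)$. The other three equations follow in the same way, with $p$ in place of $1-p$ on vertical lines. The reflection weights are the boundary values. By Lemma \ref{lembvp}, our series are the Taylor series of the solution of \eqref{bvp}.

The starting row at height $y$ contributes $e^{-\gamma y}/(1-wu_+(0,y))$. With $\xi^{-1}=n(1-t)w$, formula \eqref{PP} reads
\[
\prod_{i=1}^n\frac{1-w+wt^{b_i+1}}{1-w+wt^{b_i}}=t^n+(1-t)(1-w)\sum_{m\ge0}w^m\sum_it^{i-1}\big((T^*T)^m\big)_{ii}.
\]
Passing to the limit in each coefficient gives \eqref{density}, both sides of which are holomorphic for $|w|<1$.

If $\gamma=0$, only paths with a single turn survive, and there are no signs and no damping. Let $g(y)$ be the sum over trees rooted at the row $y$, with weight $1/\xi$ for each visit to a row. A row has an arbitrary sequence of children, each of weight $\int(1-p)\tilde g\,dx$, where $\tilde g(x)$ is the sum over trees rooted at the column $x$. Similarly $\tilde g=(1-\int pg\,dy)^{-1}$. This gives \eqref{dyson}, and \eqref{PP} gives the formula for $\rho$.
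\end{proof}

\section{Fluctuations}\label{s3}

\begin{proof}[Proof of Theorem \ref{th3}]
By Lemma \ref{lemcum} and the method of moments, the variables $Y_m-\E Y_m$ converge jointly to centered Gaussian variables. Their covariance is an absolutely convergent series of integrals involving only $\gamma$ and the limits of $p_n$ and $p_n^2$.

The variables $Y_m/n$ are bounded, since $d_i\ge0$ and $\sum d_i\le n$. Expand the polynomial that expresses $Z_m$ around the means of its arguments. Then $n(Z_m-\E Z_m)$ is a linear form in the $Y_l-\E Y_l$ with convergent coefficients, plus a remainder of order $1/n$ in $L^1$. So these variables also have a joint Gaussian limit.

Finally, \eqref{Pm} gives $nZ_m=\sum_if_{m,n}(b_i/n)$. If $\gamma>0$, the functions $f_{1,n},\dots,f_{m,n}$ lie in the span of $e^{-\gamma s},\dots,e^{-m\gamma s}$. If $\gamma=0$, they lie in the span of $1,\dots,s^{m-1}$. In both cases they converge to the basis $\phi',\dots,(\phi^m)'$ of that space. Thus every $f$ in the theorem is a constant plus a combination of the $f_{l,n}$ with convergent coefficients.
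\end{proof}

The limit can be nondegenerate even for a deterministic matrix. For $q=1$, the sum $\sum b_i^2$ differs from the quadratic Casimir element by an affine function of $|\lambda|$. The off-diagonal part of that element switches $2\times2$ permutation submatrices of $M$, each with coefficient $\pm2$. So the variance of $\sum(b_i/n)^2$ is $4n^{-4}$ times the number of such submatrices.

\section{Variational problem}\label{s4}

In this section we prove Theorem \ref{th4}. The walk expansion is no longer useful, and we work with Theorem \ref{th1} for a number of particles of order $n$. It gives upper bounds on sums of row lengths. Lower bounds come from the same estimate for $\lambda'$. The two bounds match because $\Phi_p$ is self-dual.

\begin{lem}\label{lemdual}
For $0<p<1$ and $z\in\D$,
\begin{equation}\label{dual}
\Phi_p(z)=\inf_{z'\in\D}\big(p+z\cdot z'-\Phi_p(z')\big).
\end{equation}
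\end{lem}

\begin{proof}
For $z=(\alpha,m)$ put $A=1-2\alpha$, $S=\sqrt{1-A^2}$, $B=1+2m$ and $U=\sqrt{B^2-1}$. Use primes for $z'$, and let $\cos\chi=1-2p$ with $0<\chi<\pi$. Expanding \eqref{phi} gives
\begin{multline}\label{gap}
4\big(p+z\cdot z'-\Phi^0_p(z)-\Phi^0_p(z')\big)\\
=AA'+BB'-(AB+A'B')\cos\chi-(SU+S'U')\sin\chi .
\end{multline}
This is nonnegative, because $AA'+BB'\ge0$ and
\[
(AA'+BB')^2-(AB+A'B')^2=(S^2+U'^2)(U^2+S'^2)\ge(SU+S'U')^2 .
\]
Since $z\cdot z'$ is nondecreasing in $m$ and $m'$, we obtain the inequality $\le$ in \eqref{dual}.

For the converse, let $z=(\alpha,m)$ be an interior point of $\D$. The maximum in \eqref{phi} is attained at some $m_0\in(0,m]$. Evaluate $A,S,B,U$ at $z_0=(\alpha,m_0)$, and define $z'$ by
\[
SA'=SB\cos\chi-AU\sin\chi,\qquad UB'=AU\cos\chi+SB\sin\chi .
\]
Then $m'=(B'-1)/2=\partial_m\Phi_p^0(z_0)$. This is nonnegative, and it is zero if $m_0<m$. Hence $z\cdot z'=z_0\cdot z'$. Adding the squares of the two equations gives $S^2(1-A'^2)=U^2(B'^2-1)$, so $z'\in\D$ and $SS'=UU'$. Substitution now shows that the two expressions
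\[
SU(AA'+BB'-AB\cos\chi-SU\sin\chi),\qquad SU(A'B'\cos\chi+S'U'\sin\chi)
\]
both equal $SUAB\cos\chi+(S^2-A^2U^2)\sin\chi$. Thus \eqref{gap} vanishes at $(z_0,z')$, which proves \eqref{dual} at $z$.

The right side of \eqref{dual} is concave in $z$. Its value at a boundary point is therefore at most its limit along a segment from the interior, and the claim follows from the continuity of $\Phi_p$.
\end{proof}

Write $t=e^{-\varepsilon}$, so that $\varepsilon\to0$ and $\varepsilon n\to\infty$. Let $\mathcal W_K$ be the following measure on particle configurations. Take the law of the particle system, averaged over $M$, restrict it to the event that no particle leaves through the top, and sum over all initial sets with $|I|=K$. Keep only the first monomial of $e_K$ on the left of \eqref{greene}, and use $\sum_{i\in I}(i-1)\ge\binom K2$ on the right. This gives
\begin{equation}\label{exp}
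\E\,e^{\varepsilon(\lambda_1+\dots+\lambda_K)}\le e^{\varepsilon Kk}\int d\mathcal W_K .
\end{equation}
Let $\alpha_{ij}$ and $m_{ij}$ be the numbers of particles arriving at $(i,j)$ from the left and from below. For a continuous field $\zeta=(\zeta_1,\zeta_2):Q\to\D$ put
\[
\mathcal S(\zeta)=\frac1{n^2}\sum_{i,j}\zeta(cj/k,i/n)\cdot(\alpha_{ij},m_{ij}),\qquad
\mathcal I(\zeta)=\int_Q\big(p-\Phi_p(\zeta)\big).
\]
The integrand of $\mathcal I$ is nonnegative, by \eqref{dual} with $z=0$.

\begin{lem}\label{lemexp}
Under the assumptions of Theorem \ref{th4}, uniformly in $K$,
\[
e^{\varepsilon Kk}\int e^{-\varepsilon n^2\mathcal S(\zeta)}\,d\mathcal W_K\le\exp\big(\varepsilon n^2(\mathcal I(\zeta)+o(1))\big).
\]
\end{lem}

\begin{proof}
Fix $\delta>0$ and put $V_{ij}=(1-\zeta_1)\alpha_{ij}-(\zeta_2+\delta)m_{ij}$. On the support of $\mathcal W_K$ we have $\sum\alpha_{ij}=Kk$ and $\sum m_{ij}=O(n^2)$. It therefore suffices to bound $\int\exp(\varepsilon\sum V_{ij})\,d\mathcal W_K$ by $\exp(\varepsilon n^2(\mathcal I(\zeta)+O(\delta)+o(1)))$.

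\emph{Symmetrization.} After averaging over $M_{ij}$, a site sends $(1,m)$ to $(0,m+1)$ with probability $(1-p_{ij})(1-t^{m+1})$. It makes the reverse move with probability $p_{ij}(1-t^{m+1})$. Let $J_{ij}$ be the symmetric operator that fixes the state $(0,0)$ and acts on each of these pairs of states by
\[
1-(1-t^{m+1})\,\eta\eta^{T},\qquad\eta=\big(\sqrt{1-p_{ij}},\,-\sqrt{p_{ij}}\big)^T .
\]
It is a contraction with nonnegative entries. A transition probability is the entry of $J_{ij}$ multiplied by $(p_{ij}/(1-p_{ij}))^{(\alpha_{\rm out}-\alpha_{\rm in})/2}$. The logarithms of the odds are bounded, and they change by $O(1/n)$ between neighbouring sites. Summation by parts along the rows shows that the product of these extra factors is $e^{O(n)}$. There are at most $4^n$ choices of the initial and final sets. Hence our integral is at most
\[
e^{O(n)}\Big\|\prod_{i,j}J_{ij}e^{\varepsilon V_{ij}}\Big\| ,
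\]
where the operators act on $(\C^2)^{\otimes n}\otimes(\ell^2)^{\otimes k}$ in any order compatible with the motion of the particles. The prefactor is negligible, since $n=o(\varepsilon n^2)$.

Fix an integer $L\ge4/\delta^2$ and group the sites into $L\times L$ blocks. The $O(Ln)$ remaining sites each contribute a factor at most $e^\varepsilon$. Let $\mathcal T$ be the product over one block, and let $p$ and $\zeta$ now denote their values at a point of this block. The lemma will follow from the uniform bound
\begin{equation}\label{block}
\|\mathcal T\|\le\exp\big(\varepsilon L^2(p-\Phi_p(\zeta)+\delta+o(1))\big).
\end{equation}
Let $a$ and $a'$ be the numbers of particles on the rows and on the columns of the block. The operator $\mathcal T$ conserves $a+a'$, so we treat each value of this sum separately.

\emph{Many particles.} Inside the block, the occupation of a column changes by at most $L$. Hence $\sum V_{ij}\le L^2-\delta L(a'-L^2)$, which is negative once $a+a'$ exceeds a constant depending on $L$ and $\delta$. Then $\mathcal T$ is dominated entrywise by a product of the contractions $J_{ij}$, and $\|\mathcal T\|\le1$.

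\emph{Boundedly many particles.} In the finitely many remaining sectors, $\mathcal T=1+\varepsilon H+o(\varepsilon)$, where $H$ is symmetric. Its diagonal entries are
\[
L(1-\zeta_1)a-L(\zeta_2+\delta)a'-(1-p)a(a'+L)-p(L-a)a' .
\]
Its off-diagonal entry for the move between $(1,m)$ and $(0,m+1)$ at a site is $(m+1)\sqrt{p(1-p)}\ge0$. So the largest eigenvalue of $H$ is at most $\max(Hf)/f$ for any positive function $f$. For
\[
f=\binom La^{-1/2}\binom{a'+L-1}{a'}^{-1/2},
\]
the off-diagonal part of $(Hf)/f$ is $\sqrt{p(1-p)}$ times
\[
\sqrt{a(L-a+1)(a'+1)(a'+L)}+\sqrt{(a+1)(L-a)a'(a'+L-1)} .
\]
With $z=(\alpha,m)=(a/L,a'/L)$ we obtain
\[
\frac{Hf}{L^2f}\le\Phi^0_p(z)-\zeta\cdot z-\delta m+\frac{2(1+m)}{\sqrt L}\le p-\Phi_p(\zeta)+\delta,
\]
by Lemma \ref{lemdual}. This proves \eqref{block}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $K=\lfloor rn\rfloor$ and $\delta>0$.

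\emph{Upper bound.} For $h\in\mathcal H_r$ and a smooth field $\zeta$ supported in the interior of $Q$, put $\langle\zeta,h\rangle=\int h\,(\partial_x\zeta_2-\partial_y\zeta_1)$. This is the integral of $\zeta$ against the vector measure $(\partial_yh,-\partial_xh)$. For every $h$ there is such a field, with values in $\D$, for which
\begin{equation}\label{cover}
\langle\zeta,h\rangle+\mathcal I(\zeta)<\mathcal A(r)+\delta .
\end{equation}
Indeed, the infimum in \eqref{dual} may be taken over a countable dense set. So \eqref{cover} holds for a Borel field with finitely many values that vanishes on a null set carrying the singular part of $\partial_xh$. Approximate this field boundedly by smooth ones, almost everywhere with respect to both Lebesgue measure and $|\partial_xh|$.

The set $\mathcal H_r$ is compact in $L^1$, and \eqref{cover} is an open condition on $h$. Hence finitely many fields $\zeta^1,\dots,\zeta^l$ suffice for all $h$.

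To a particle configuration assign the function $h_n$ whose value in the column $j$ at height $i/n$ is $\frac1n\sum_{i'\le i}\alpha_{i'j}$, interpolated linearly in $y$. Conservation of particles and summation by parts give $\mathcal S(\zeta)=\langle\zeta,h_n\rangle+o(1)$, uniformly on the support of $\mathcal W_K$. The functions $h_n$ are precompact in $L^1$, with all limit points in $\mathcal H_r$. So for large $n$, every configuration satisfies $\mathcal S(\zeta)+\mathcal I(\zeta)<\mathcal A(r)+\delta$ for one of the $l$ fields. By \eqref{exp} and Lemma \ref{lemexp},
\[
\E\,e^{\varepsilon(\lambda_1+\dots+\lambda_K)}\le l\exp\big(\varepsilon n^2(\mathcal A(r)+\delta+o(1))\big).
\]
Markov's inequality gives the upper bound in \eqref{var}.

\emph{Lower bound.} Rotate the matrix, moving the site $(i,j)$ to the row $j$ and the column $n+1-i$. This takes the operators $F'_j$ of \eqref{action} to the operators $F_j$ of the new matrix. Hence $\lambda'$ is distributed as the diagram of the rotated matrix. Estimate \eqref{exp} and Lemma \ref{lemexp} apply to that matrix on the rectangle $[0,1]\times[0,c]$, with the same proofs.

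Let $h\in\mathcal H_r$ be smooth. On the rotated rectangle take $\zeta=\nabla\tilde h$, where $\tilde h(x,y)=r-h(y,1-x)$. This field has values in $\D$, and
\[
\mathcal I(\zeta)=\int_Q\big(p-\Phi_p(\partial_yh,-\partial_xh)\big).
\]
The function $\tilde h$ increases by $r$ along the trajectory of any particle that crosses the rectangle from left to right. So $\mathcal S(\zeta)=rK'/n+o(1)$ on the support of $\mathcal W_{K'}$, uniformly in $K'$. We apply \eqref{exp}, Lemma \ref{lemexp}, Markov's inequality and a union bound. With probability tending to one,
\[
\lambda'_1+\dots+\lambda'_{K'}\le rnK'+n^2(\mathcal I(\zeta)+\delta)\qquad\text{for all }0\le K'\le k .
\]
For $K'=\lambda_{K+1}$ we have
\[
(\lambda_1+\dots+\lambda_K)+(\lambda'_1+\dots+\lambda'_{K'})=|\lambda|+KK' .
\]
Also $|\lambda|$ is the number of ones in $M$, so $|\lambda|/n^2\to\int_Qp$. Therefore, with probability tending to one,
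\[
\frac{\lambda_1+\dots+\lambda_K}{n^2}\ge\int_Q\Phi_p(\partial_yh,-\partial_xh)-2\delta .
\]

It remains to see that smooth functions suffice in \eqref{var}. Given $h\in\mathcal H_r$, run the heat equation from it, with the Dirichlet values $0$ and $r$ on the bottom and top and Neumann conditions on the other sides. The solution is smooth, and it stays in $\mathcal H_r$ by the maximum principle. As the time tends to zero, its gradient converges almost everywhere to that of $h$. The integrals converge because $\Phi_p$ is bounded and continuous.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The partial sums of $\lambda$ are concave. So \eqref{var} implies $\lambda_{\lfloor rn\rfloor}/n\to\mathcal A'(r)$ for almost every $r$, which is the limit shape for $\gamma=\infty$. For finite $\gamma$ we use Theorem \ref{th2}.

Let finite $\gamma_l$ converge to $\gamma\in[0,\infty]$. Choose $n_l$ growing so fast that $\gamma_l/n_l\to0$ and that, for $t=e^{-\gamma_l/n_l}$, the scaled diagram is within $1/l$ of the shape for $\gamma_l$ with probability at least $1-1/l$. By Theorem \ref{th2} or Theorem \ref{th4}, these diagrams converge to the shape for $\gamma$. Hence so do the shapes for $\gamma_l$.
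\end{proof}

\section*{Conclusion and outlook}

For the character measures of \cite{NNS}, the scale $1-q\sim1/n$ is the one at which the principal specialization deforms the limit shape. For the quantum group it is the scale at which the diagram of a general matrix passes from the Dyson equation \eqref{dyson} to the variational problem \eqref{var}.

Our limit theorems require $q\to1$. They do not cover a fixed $q<1$ or the dual RSK shape, because the exponential moment \eqref{exp} then need not describe typical diagrams. We conjecture that \eqref{var} remains true in these cases. It does for odds of rank one, where the law of $\lambda$ is independent of $q$. Moreover, for small $p$ and $\alpha,m$ of order $\sqrt p$, the function $\Phi^0_p$ reduces to $2\sqrt{p\alpha m}-\alpha m$. This is the form of the surface tension conjectured for permutations in \cite{Sj}.

The covariance in Theorem \ref{th3} is obtained here as a convergent series. It would be useful to express it through the linearization of \eqref{bvp}, and to extend the theorem to smooth test functions. We have not studied the local statistics of \eqref{measure}.

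\begin{thebibliography}{99}

\bibitem{AZ} G. Anderson, O. Zeitouni, A CLT for a band matrix model, \emph{Probab. Theory Related Fields} 134 (2006).

\bibitem{BS} V. Bazhanov, S. Sergeev, Zamolodchikov's tetrahedron equation and hidden structure of quantum groups, \emph{J. Phys. A} 39 (2006).

\bibitem{Berg} S. Berg, \emph{A quantum algorithm for the quantum Schur--Weyl transform}, PhD thesis, University of California, Davis, 2012.

\bibitem{BNNS} D. Betea, A. Nazarov, P. Nikitin, T. Scrimshaw, Limit shapes and fluctuations for $(GL_n,GL_k)$ skew Howe duality, \emph{Ann. Henri Poincar\'e} (2025), arXiv:2408.11419.

\bibitem{Biane} P. Biane, Representations of unitary groups and free convolution, \emph{Publ. Res. Inst. Math. Sci.} 31 (1995).

\bibitem{Bor} A. Borodin, Stochastic higher spin six vertex model and Macdonald measures, \emph{J. Math. Phys.} 59 (2018).

\bibitem{BG19} A. Borodin, V. Gorin, A stochastic telegraph equation from the six-vertex model, \emph{Ann. Probab.} 47 (2019).

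\bibitem{BG15} A. Bufetov, V. Gorin, Representations of classical Lie groups and quantized free convolution, \emph{Geom. Funct. Anal.} 25 (2015).

\bibitem{CKM} S. Cautis, J. Kamnitzer, S. Morrison, Webs and quantum skew Howe duality, \emph{Math. Ann.} 360 (2014).

\bibitem{CP} I. Corwin, L. Petrov, Stochastic higher spin vertex models on the line, \emph{Comm. Math. Phys.} 343 (2016).

\bibitem{DJM} E. Date, M. Jimbo, T. Miwa, Representations of $U_q(\gl(n,\C))$ at $q=0$ and the Robinson--Schensted correspondence, in \emph{Physics and Mathematics of Strings}, World Scientific, 1990.

\bibitem{Dr} V. Drinfeld, On almost cocommutative Hopf algebras, \emph{Leningrad Math. J.} 1 (1990).

\bibitem{EH} C. Earle, R. Hamilton, A fixed point theorem for holomorphic mappings, \emph{Proc. Sympos. Pure Math.} 16 (1970).

\bibitem{GZB} M. Gould, R. Zhang, A. Bracken, Generalized Gel'fand invariants and characteristic identities for quantum groups, \emph{J. Math. Phys.} 32 (1991).

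\bibitem{GTW} J. Gravner, C. Tracy, H. Widom, Limit theorems for height fluctuations in a class of discrete space and time growth models, \emph{J. Stat. Phys.} 102 (2001).

\bibitem{Greene} C. Greene, An extension of Schensted's theorem, \emph{Adv. Math.} 14 (1974).

\bibitem{HLN} W. Hachem, P. Loubaton, J. Najim, Deterministic equivalents for certain functionals of large random matrices, \emph{Ann. Appl. Probab.} 17 (2007).

\bibitem{Howe} R. Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, \emph{Israel Math. Conf. Proc.} 8 (1995).

\bibitem{Kas} M. Kashiwara, Crystalizing the $q$-analogue of universal enveloping algebras, \emph{Comm. Math. Phys.} 133 (1990).

\bibitem{KS} A. Klimyk, K. Schm\"udgen, \emph{Quantum Groups and Their Representations}, Springer, 1997.

\bibitem{Kuan} J. Kuan, A (2+1)-dimensional Gaussian field as fluctuations of quantum random walks on quantum groups, arXiv:1601.04402.

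\bibitem{LZZ} G. Lehrer, H. Zhang, R. Zhang, A quantum analogue of the first fundamental theorem of classical invariant theory, \emph{Comm. Math. Phys.} 301 (2011).

\bibitem{NNS} A. Nazarov, P. Nikitin, D. Sarafannikov, Skew Howe duality and $q$-Krawtchouk polynomial ensemble, arXiv:2208.10331.

\bibitem{NPS} A. Nazarov, O. Postnova, T. Scrimshaw, Skew Howe duality and limit shapes of Young diagrams, arXiv:2111.12426.

\bibitem{PP} A. Perelomov, V. Popov, Casimir operators for semisimple Lie groups, \emph{Math. USSR-Izv.} 2 (1968).

\bibitem{SM} N. Schopohl, K. Maki, Quasiparticle spectrum around a vortex line in a $d$-wave superconductor, \emph{Phys. Rev. B} 52 (1995).

\bibitem{Sj} J. Sj\"ostrand, Monotone subsequences in locally uniform random permutations, \emph{Ann. Probab.} 51 (2023).

\end{thebibliography}
\end{document}
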